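# On the Minimax Rate of Convex Composite Minimization with Noisy Gradients and Approximate Bregman Proximal Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Pan (2022) analyzed accelerated proximal methods that use noisy gradients and solve each Bregman proximal subproblem up to an expected objective gap $\varepsilon$. Their main bound requires a smooth kernel, which excludes the entropy and the $p$-norm kernels with $p<2$, and its proximal error term grows linearly with the number of iterations. We remove both restrictions. For every norm and every strongly convex kernel, on bounded or unbounded domains, a discounted dual averaging method with $N$ calls to each oracle has expected error

$$O\Big(\frac{LR^2}{N^2}+\frac{\sigma R}{\sqrt N}+\sqrt{\frac{LR^2\varepsilon}{N}}+\Big(\frac{L\sigma^2R^4\varepsilon^2}{N}\Big)^{1/5}+\varepsilon\Big).$$

Here $L$ is the smoothness constant, $\sigma^2$ the noise variance, and $R^2$ a bound on the initial Bregman divergence. We prove that no randomized method does better over this class of geometries, except possibly by a factor $\log^{2/5}(N+1)$ in the fourth term. In particular, the costs of gradient noise and proximal error are not additive.

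**Keywords:** Composite Minimization, Inexact Proximal Oracle, Stochastic Gradients, Dual Averaging, Oracle Complexity

## 1. Introduction

Many estimation problems take the form

$$\min_{x\in\mathcal X}\ P(x)=f(x)+h(x),\tag{1}$$

where $f$ is a convex $L$-smooth loss and $h$ is a convex regularizer. Accelerated proximal methods (APM) solve (1) at the rate $O(1/k^2)$, using one gradient of $f$ and one proximal step for $h$ per iteration. In applications the gradient is often sampled, and the proximal step is computed by an inner solver that stops early.

Zhou and Pan (2022) treated both errors together, for proximal steps defined by a Bregman divergence $D_\psi$. Normalize the kernel $\psi$ to be 1-strongly convex, and suppose that it is also $\xi$-smooth. Let the weights $a_i$ have partial sums $A_i$ with $La_i^2\le A_i$. Their main result (Theorem 4 there) states that

$$\mathbb E[P(y_k)-P(x^\star)]\le\frac1{A_k}\Big(\frac32D_\psi(x^\star,x_0)+3\sum_{i\le k}a_i^2\sigma_i^2+\Big(\frac94+4\sqrt\xi\Big)\Big(\sum_{i\le k}\sqrt{a_i\varepsilon_i}\Big)^2\Big),\tag{2}$$

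where $\sigma_i^2$ is the noise variance and $\varepsilon_i$ the expected subproblem gap at iteration $i$.

This bound has two limitations. First, $\xi=\infty$ for the standard non-Euclidean kernels. Second, for a fixed accuracy $\varepsilon$ and the usual weights, the last term is of order $\sqrt\xi\,k\varepsilon$ and diverges. We determine what can be guaranteed when the kernel is only known to be strongly convex. For $R^2\ge D_\psi(x^\star,x_0)$, define

$$\mathcal E_N=\max\Big\{\frac{LR^2}{N^2},\ \frac{\sigma R}{\sqrt N},\ \sqrt{\frac{LR^2\varepsilon}{N}},\ \Big(\frac{L\sigma^2R^4\varepsilon^2}{N}\Big)^{1/5},\ \varepsilon\Big\}.\tag{3}$$

Our contributions are as follows.

- **No smoothness of the kernel.** Under the same inexactness criterion, we prove a generic bound that does not involve $\xi$ (Theorem 1). A special case has the form (2) with $\xi$ removed (Corollary 1).
- **No accumulation of proximal errors.** With at most $N$ calls to each oracle, our method has expected error at most $40\mathcal E_N$ (Theorem 2). This tends to $40\varepsilon$ as $N$ grows, whereas no choice of weights brings (2) below $(L D_\psi(x^\star,x_0)\varepsilon^2)^{1/3}$.
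- **Lower bounds for all randomized methods.** Four terms of (3) are necessary up to absolute constants, and the mixed term is necessary up to a factor $\log^{2/5}(N+1)$ (Theorem 6). The third term is already necessary for smooth kernels (Theorem 4). The mixed term is necessary for the usual $p$-norm kernels, even if polynomially many extra proximal calls are allowed (Theorem 5).

### 1.1 Related Work

In the Euclidean setting, the objective-gap criterion was studied by Schmidt et al. (2011) and Kulunchakov and Mairal (2019). Barré et al. (2023) survey other criteria, and Li and Wang (2026) bound the total inner cost under an $\varepsilon$-subgradient criterion. For Bregman steps, Kabbadj (2020) uses objective gaps without acceleration. Yang and Toh (2022) obtain acceleration under a different condition, which controls a residual in the optimality inclusion. Schlisselberg et al. (2025) show that the robustness of online mirror descent depends strongly on the smoothness of the kernel. Garber (2026) rules out acceleration for weak proximal oracles, whose answers need only compete with the minimizers of (1).

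Our algorithm builds on accelerated dual averaging (Nesterov, 2005; Xiao, 2010; Cohen et al., 2018). Zhou and Pan (2022, Eqs. (4) and (6)) considered the undiscounted version and set it aside because it multiplies $\varepsilon_i$ by $A_i$. We control this multiplier by discounting. Mokhtari et al. (2020) used exponentially averaged gradients in stochastic conditional gradient methods. Trading acceleration for robustness is the idea of the intermediate gradient methods of Devolder et al. (2013) and Dvurechensky and Gasnikov (2016). There a trade-off like the third term of (3) arises from errors in the model of $f$, with exact proximal steps.

Our lower bounds adapt the sparsity argument for Frank–Wolfe methods (Jaggi, 2013) and the Bernoulli masking of gradients of Arjevani et al. (2023). The additional difficulty is that the method may choose any linear term and any step size in its proximal queries. To our knowledge, the mixed term in (3) has not appeared before.

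Section 2 fixes notation, and Section 3 describes the oracles and the algorithm. Sections 4 and 5 give the upper bounds for convex and strongly convex problems. Section 6 gives the lower bounds, and Section 7 concludes.

## 2. Notation and Preliminaries

We fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, and a closed convex set $\mathcal X$. We write $[s]=\{1,\dots,s\}$ and $t_+=\max\{t,0\}$.

**Definition 1.** A differentiable function $f$ is *$L$-smooth* if $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y\in\mathcal X$. A function $F$ is *$\kappa$-strongly convex* if, for all $u,v$ in its domain and $t\in[0,1]$,

$$F(tu+(1-t)v)\le tF(u)+(1-t)F(v)-\tfrac\kappa2t(1-t)\|u-v\|^2 .$$

Throughout, $f$ is convex and $L$-smooth, $h$ is closed and convex, and (1) has a minimizer $x^\star$. All minima are taken over $\mathcal D=\mathcal X\cap\operatorname{dom}h$, and $x_0\in\mathcal D$. The kernel $\psi$ is finite, closed and 1-strongly convex on $\mathcal X$, and differentiable at $x_0$. We put

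$$\omega(u)=D_\psi(u,x_0)=\psi(u)-\psi(x_0)-\langle\nabla\psi(x_0),u-x_0\rangle\ge0 .$$

We assume that $L,R>0$ and $\omega(x^\star)\le R^2$.

**Lemma 1.** *Let $F$ be proper, closed and $\kappa$-strongly convex with $\kappa>0$, and let $F^\star=\min F$.*

*(a) For all $u,v$, we have $F(u)+F(v)\ge2F^\star+\frac\kappa4\|u-v\|^2$.*

*(b) If $\zeta_1,\dots,\zeta_b$ are square-integrable martingale differences, then*

$$\mathbb E\min_u\Big\{F(u)+\Big\langle\sum_j\zeta_j,u-x^\star\Big\rangle\Big\}\ge F^\star-\frac1{2\kappa}\sum_j\mathbb E\|\zeta_j\|_*^2 .$$

**Proof.** Part (a) follows from Definition 1 with $t=1/2$.

For (b), let $m(z)$ and $u_z$ be the minimum and the minimizer of $F+\langle z,\cdot-x^\star\rangle$. At $u$ this function is at least $m(z)+\frac\kappa2\|u-u_z\|^2$, so

$$m(z+z')\ge m(z)+\langle z',u_z-x^\star\rangle-\tfrac1{2\kappa}\|z'\|_*^2 .$$

Apply this with $z=\zeta_1+\dots+\zeta_{j-1}$ and $z'=\zeta_j$. The map $z\mapsto u_z$ is $1/\kappa$-Lipschitz, so the inner product is integrable and has mean zero. Summing over $j$ proves (b). ∎

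## 3. Discounted APM for Convex Composite Minimization

### 3.1 Gradient and Proximal Oracles

**Definition 2.** A *gradient oracle with variance $\sigma^2$* answers a query $x\in\mathcal X$ with $\nabla f(x)+\eta$. Conditionally on the past, $\mathbb E\eta=0$ and $\mathbb E\|\eta\|_*^2\le\sigma^2$.

**Definition 3.** A *proximal oracle with accuracy $\varepsilon$* answers a query $(g,\lambda)\in\mathbb R^n\times(0,\infty)$ with a point $v\in\mathcal D$ such that

$$\mathbb E[\Psi(v)-\min\Psi]\le\varepsilon,\qquad\Psi(u)=\langle g,u\rangle+h(u)+\lambda\omega(u).\tag{4}$$

This is the criterion of Zhou and Pan (2022, Definition 5). Their subproblems use $D_\psi(\cdot,v_{i-1})$ in place of $\omega$, but changing the center of a Bregman divergence only changes $g$ and an additive constant. The answer $v$ may depend on the whole history, including the gradient noise.

### 3.2 APM with Discounted Dual Averaging

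> **Algorithm 1** Discounted APM for (1)
>
> **Input:** $x_0$, weights $a_i>0$, discount $\tau\in[0,\frac12]$, batch size $b\ge1$.
>
> Set $A_0=W_0=0$, $z_0=0$ and $y_0=v_0=x_0$. For $i=1,\dots,k$:
>
> 1. Set $A_i=A_{i-1}+a_i$ and $x_i=(A_{i-1}y_{i-1}+a_iv_{i-1})/A_i$.
> 2. Let $g_i$ be the mean of $b$ answers of the gradient oracle at $x_i$.
> 3. Set $z_i=(1-\tau)z_{i-1}+a_ig_i$ and $W_i=(1-\tau)W_{i-1}+a_i$.
> 4. Let $v_i$ be the answer of the proximal oracle to $(z_i/W_i,\ 1/W_i)$.
> 5. Set $y_i=(A_{i-1}y_{i-1}+a_iv_i)/A_i$.
>
> **Output:** $y_k$.

The algorithm never evaluates $\nabla\psi$ at an approximate solution, which is why smoothness of $\psi$ is not needed. The error of the $i$-th proximal call will be multiplied by $W_i$. For $\tau>0$, these multipliers satisfy

$$\sum_{i\le k}W_i=\sum_{j\le k}a_j\sum_{i=j}^k(1-\tau)^{i-j}\le\frac{A_k}\tau .\tag{5}$$

## 4. Convergence Analysis

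We write $G_i=P(y_i)-P(x^\star)$. To cover Section 5 as well, we let $h$ be $\mu$-strongly convex with $\mu\ge0$, and we put $\kappa_i=1+\mu W_i$.

### 4.1 Discounted Models

Let $H(u)=h(u)-h(x^\star)$, and define

$$F_i(u)=\omega(u)+\langle z_i,u-x^\star\rangle+W_iH(u),\qquad F_i^\star=\min F_i,\qquad E_i=F_i(v_i)-F_i^\star .$$

The function $F_i$ is $\kappa_i$-strongly convex, and $F_0^\star=E_0=0$. For $i\ge1$, the objective in step 4 equals $F_i/W_i$ up to a constant. If that call has accuracy $\varepsilon_i$, then

$$\mathbb E[E_i]\le W_i\varepsilon_i,\qquad F_i^\star\le F_i(x^\star)=\omega(x^\star).\tag{6}$$

Put $\bar\eta_i=g_i-\nabla f(x_i)$. By step 3, $F_i=\bar F_i+a_i\langle\bar\eta_i,\cdot-x^\star\rangle$, where

$$\bar F_i=(1-\tau)F_{i-1}+\tau\omega+a_i\big(\langle\nabla f(x_i),\cdot-x^\star\rangle+H\big).\tag{7}$$

The function $\bar F_i$ is determined by the history $\mathcal F_{i-1}$ of the first $i-1$ iterations.

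### 4.2 Generic Convergence Result

**Theorem 1.** *Suppose that the oracles have variance $\sigma_i^2$ and accuracy $\varepsilon_i$ at iteration $i$, and that $4La_i^2\le\kappa_{i-1}A_i$ for all $i$. Then, for all $k\ge1$, Algorithm 1 satisfies*

$$\mathbb E[G_k]\le\frac1{A_k}\Big((1+\tau k)D_\psi(x^\star,x_0)+\frac2b\sum_{i\le k}\frac{a_i^2\sigma_i^2}{\kappa_i}+3\sum_{i\le k}W_i\varepsilon_i\Big).\tag{8}$$

**Proof.** *One iteration.* We have $y_i-x_i=\frac{a_i}{A_i}(v_i-v_{i-1})$. Apply smoothness of $f$ at $x_i$, and bound the linearization of $f$ at $x_i$ by $f$ at the points $y_{i-1}$ and $x^\star$. With convexity of $h$ and the condition on the weights, this gives

$$A_iG_i\le A_{i-1}G_{i-1}+a_i\big(\langle\nabla f(x_i),v_i-x^\star\rangle+H(v_i)\big)+\tfrac{\kappa_{i-1}}8\|v_i-v_{i-1}\|^2 .$$

By Lemma 1(a),

$$F_{i-1}(v_i)\ge F_{i-1}^\star-E_{i-1}+\tfrac{\kappa_{i-1}}4\|v_i-v_{i-1}\|^2 .$$

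Evaluate (7) at $v_i$, and use $\omega\ge0$ and $\frac12\le1-\tau\le1$. The two displays yield

$$A_iG_i\le A_{i-1}G_{i-1}+\bar F_i(v_i)-(1-\tau)F_{i-1}^\star+E_{i-1}.\tag{9}$$

*Bounding the noise.* The point $v_i$ may be correlated with $\bar\eta_i$. To handle this, we introduce the model with doubled noise,

$$\tilde F_i=\bar F_i+2a_i\langle\bar\eta_i,\cdot-x^\star\rangle .$$

Since $\bar F_i=2F_i-\tilde F_i$,

$$\bar F_i(v_i)\le F_i^\star+2E_i+Y_i,\qquad Y_i=F_i^\star-\min\tilde F_i.\tag{10}$$

Evaluating $F_i$ at the minimizer of $\bar F_i$ shows that $\mathbb E[F_i^\star\mid\mathcal F_{i-1}]\le\min\bar F_i$. Now apply Lemma 1(b) conditionally to $\bar F_i$, with the $b$ noise vectors scaled by $2a_i/b$. This gives

$$\mathbb E[\min\tilde F_i\mid\mathcal F_{i-1}]\ge\min\bar F_i-\frac{2a_i^2\sigma_i^2}{b\kappa_i}.$$

Therefore $\mathbb E[Y_i\mid\mathcal F_{i-1}]\le2a_i^2\sigma_i^2/(b\kappa_i)$.

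*Summation.* Let $\Gamma_i=A_iG_i+\omega(x^\star)-F_i^\star$. Then $\Gamma_0=\omega(x^\star)$, and (6) gives $\Gamma_i\ge A_iG_i\ge0$. From (9), (10) and $F_{i-1}^\star\le\omega(x^\star)$,

$$\Gamma_i\le\Gamma_{i-1}+\tau\omega(x^\star)+E_{i-1}+2E_i+Y_i .$$

Take conditional and then total expectations, sum over $i$, and use (6). ∎

**Corollary 1.** *Let $\tau=0$, $b=1$ and $4La_i^2\le A_i$. If $\varepsilon_i/a_i$ is non-increasing, then*

$$\mathbb E[G_k]\le\frac1{A_k}\Big(D_\psi(x^\star,x_0)+2\sum_{i\le k}a_i^2\sigma_i^2+3\Big(\sum_{i\le k}\sqrt{a_i\varepsilon_i}\Big)^2\Big).$$

**Proof.** Here $W_i=\sum_{j\le i}a_j$. For $j\le i$, the monotonicity assumption gives $a_j\varepsilon_i\le\sqrt{a_j\varepsilon_j}\sqrt{a_i\varepsilon_i}$. Substitute this into (8) with $\mu=0$. ∎

The monotonicity assumption holds whenever the weights are non-decreasing and the tolerances are non-increasing. For such schedules we obtain (2) without $\xi$, at the price of a factor 4 in the weights.

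### 4.3 Convergence for a Fixed Budget

We now fix $\sigma$ and $\varepsilon$, and choose the discount to prevent accumulation. Given a budget $N$, put $\delta=\mathcal E_N$ and

$$\tau=\frac\varepsilon{2\delta},\qquad k=\Big\lceil\max\Big\{\sqrt{\frac{LR^2}\delta},\frac{LR^2\varepsilon}{\delta^2}\Big\}\Big\rceil,\qquad b=\Big\lfloor\frac Nk\Big\rfloor,\qquad Q=1+\tau k .$$

Take $a_i=\alpha i$ with $\alpha=\min\{1/(8L),\ R\sqrt{Qb}/(\sigma k^{3/2})\}$. The second entry is read as $\infty$ when $\sigma=0$.

**Theorem 2.** *With these parameters, Algorithm 1 makes at most $N$ calls to each oracle, and*

$$\mathbb E[P(y_k)-P(x^\star)]\le40\,\mathcal E_N .$$

**Proof.** The last entry of (3) gives $\tau\le\frac12$, and the first and third give $k\le N$. Hence $b\ge1$ and $N/2\le kb\le N$. Also $4La_i^2\le\alpha i^2/2\le A_i$, so Theorem 1 applies with $\mu=0$.

By (5), the last term of (8) is at most $6\delta$; it vanishes if $\varepsilon=0$. Since $A_k\ge\alpha k^2/2$ and $\sum_ia_i^2\le\alpha kA_k$,

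$$\mathbb E[G_k]\le\frac{2QR^2}{\alpha k^2}+\frac{2\alpha k\sigma^2}b+6\delta\le\frac{16QLR^2}{k^2}+4\sigma R\sqrt{\frac Q{kb}}+6\delta .$$

The choice of $k$ gives $LR^2/k^2\le\delta$ and $\tau LR^2/k\le\delta/2$. So the first term on the right is at most $24\delta$.

For the second term, put $u=LR^2\varepsilon^2/\delta^3$. Then

$$\tau k\le\tfrac12\big(1+\max\{\sqrt u,u\}\big)\le1+u/2 .$$

The second and fourth entries of (3) give $\sigma^2R^2/N\le\delta^2$ and $u\sigma^2R^2/N\le\delta^2$. Hence

$$\frac{\sigma^2R^2Q}{kb}\le\frac{(4+u)\sigma^2R^2}N\le5\delta^2 .$$

The total is at most $(30+4\sqrt5)\delta<40\delta$. ∎

#### 4.3.1 Comparisons with Existing Works

Table 1 lists the terms caused by proximal errors in accelerated bounds. The first row is as tabulated by Zhou and Pan (2022).

**Table 1:** Order of the terms involving $\varepsilon$ after $N$ calls. Here $R_{\mathcal X}=\sup_{x\in\mathcal X}\|x-x^\star\|$.

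| Result | Kernel | Domain | Terms involving $\varepsilon$ |
|---|---|---|---|
| Schmidt et al. (2011); Kulunchakov and Mairal (2019) | Euclidean | any | $N^2\varepsilon$ |
| Zhou and Pan (2022, Thm. 3) | $\xi$-smooth | bounded | $R_{\mathcal X}\sqrt{\xi L\varepsilon/N}+\varepsilon$ |
| Zhou and Pan (2022, Thm. 4) | $\xi$-smooth | any | $\sqrt\xi\,N\varepsilon$ |
| Theorem 2 | any | any | $\sqrt{LR^2\varepsilon/N}+(L\sigma^2R^4\varepsilon^2/N)^{1/5}+\varepsilon$ |

The bounded-domain result in the second row also carries a noise term $\sigma R_{\mathcal X}$, which does not decay.

**Remark 1.** Theorem 2 cannot be obtained by retuning (2). The condition $La_i^2\le A_i\le A_k$ implies $\sum_i\sqrt{a_i}\ge A_k(A_k/L)^{-1/4}$. With $\varepsilon_i=\varepsilon$, the right side of (2) is therefore at least

$$\omega(x^\star)/A_k+\varepsilon\sqrt{LA_k}\ \ge\ \big(L\,\omega(x^\star)\,\varepsilon^2\big)^{1/3},$$

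for every $k$ and all admissible weights.

## 5. Discounted APM for Strongly Convex Composite Minimization

**Theorem 3.** *Let $h$ be $\mu$-strongly convex with $0<\mu\le L$. Choose $\tau\in[\frac12\sqrt{\mu/L},\frac12]$, and put $\beta=\mu/(32L\tau)$ and $a_i=(1+\beta)^{i-1}/(8L)$. Then, for all $k\ge1$,*

$$\mathbb E[G_k]\le16LR^2(1+\beta)^{-(k-1)/2}+\frac{8\tau\sigma^2}{\mu b}+\frac{3\varepsilon}\tau .$$

The proof is in Appendix A.

**Remark 2.** Zhou and Pan (2022, Corollary 4) treat strong convexity only in the Euclidean case. Their setting is covered by moving $\frac\mu2\|\cdot\|_2^2$ from $f$ to $h$, after which every query is still a proximal subproblem for the original $h$. The smallest $\tau$ gives their accelerated limiting error, of order $\sigma^2/\sqrt{\mu L}+\sqrt{L/\mu}\,\varepsilon$, now for any kernel. Increasing $\tau$ lowers the proximal term as far as $6\varepsilon$, at the cost of slower contraction and a larger noise term.

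## 6. Lower Bounds

A *geometry* consists of the dimension, the norm, $\mathcal X$, $\psi$ and $x_0$. A *method* knows the geometry and $L,R,\sigma,\varepsilon$. It may be randomized, may interleave its oracle calls adaptively, and returns a point $\hat x\in\mathcal X$. It has no access to $f$ and $h$ other than the two oracles. For methods making at most $N$ calls to each oracle, define

$$\mathcal R_N=\sup_{\text{geometry}}\ \inf_{\text{method}}\ \sup_{f,\,h,\,\text{oracles}}\ \mathbb E[P(\hat x)-P(x^\star)],$$

where the instances and oracles satisfy the assumptions of Sections 2 and 3.1.

In the next two theorems $h$ is linear, and the proximal oracle meets its tolerance on every call, not merely in expectation.

**Theorem 4.** *Suppose that $0<8N\varepsilon\le LR^2$. There is a geometry with the Euclidean norm and a $(1+LR^2/\varepsilon)$-smooth kernel in which every method making at most $N$ proximal calls has worst-case expected error at least $\frac1{60}\sqrt{LR^2\varepsilon/N}$. This holds even if $f$ is known to the method.*

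**Theorem 5.** *Let $\varepsilon>0$ and $N,N'\ge1$. Put $\ell=\log_2(12NN')$, $\bar\varepsilon=\varepsilon/\ell$, and*

$$\rho=\max\Big\{\sqrt{\frac{LR^2\bar\varepsilon}N},\ \Big(\frac{L\sigma^2R^4\bar\varepsilon^2}N\Big)^{1/5}\Big\}.$$

*Suppose that $\rho\ge\max\{16\varepsilon,\sigma R/\sqrt N\}$. Then there is a geometry, consisting of an $\ell_p$ ball with $1<p<2$ and a kernel proportional to $\|x\|_p^2$, in which every method making at most $N$ gradient calls and $N'$ proximal calls has worst-case expected error at least $\rho/128$.*

Both proofs are in Appendix B. In each, $h$ rewards a hidden set of coordinates, and the tolerance lets the proximal oracle disclose only one of them per call. In Theorem 5 the hidden coordinates form groups of size $N'$, and a good solution must use most groups. All the proximal calls together advance the method by only one group. Every further group requires a gradient answer that the noise makes rare.

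**Theorem 6.** *There is an absolute constant $c>0$ such that, for all $L,R>0$, $\sigma,\varepsilon\ge0$ and $N\ge1$,*

$$c\max\Big\{\frac{LR^2}{N^2},\frac{\sigma R}{\sqrt N},\sqrt{\frac{LR^2\varepsilon}N},\Big(\frac{L\sigma^2R^4\varepsilon^2}{N\log^2(N+1)}\Big)^{1/5},\varepsilon\Big\}\le\mathcal R_N\le40\,\mathcal E_N .$$

**Proof.** The upper bound is Theorem 2. We prove the lower bound term by term.

*First term.* We use the smooth Euclidean case of the lower bound of Diakonikolas and Guzmán (2020). In sufficiently high dimension, every randomized method making $N$ exact gradient queries has expected error $\Omega(LR^2/N^2)$ for some convex $L$-smooth function on the Euclidean ball of radius $R$. Take $h=0$, $\psi=\frac12\|\cdot\|_2^2$ and $x_0=0$, so that exact proximal answers carry no information.

*Second term.* Take $\mathcal X=[-R,R]$, $\psi(x)=x^2/2$, $x_0=0$, $h=0$ and $f(x)=\pm\sigma x/\sqrt N$, with Gaussian noise of variance $\sigma^2$. The two laws of the $N$ gradient answers have total variation distance $2\Phi(1)-1<0.7$, where $\Phi$ is the standard normal distribution function. At every point, the two optimality gaps sum to $2\sigma R/\sqrt N$. Hence one sign has expected error at least $0.3\,\sigma R/\sqrt N$.

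*Last term.* In the same geometry, take $f=0$ and $h(x)=\pm\varepsilon x/(2R)$. Since $h$ varies by only $\varepsilon$ on $\mathcal X$, the exact proximal answer for $h=0$ is admissible for both signs. The two gaps sum to $\varepsilon$, so $\mathcal R_N\ge\varepsilon/2$.

*Third and fourth terms.* We may assume $\varepsilon>0$. The third term follows from Theorem 4 if $8N\varepsilon\le LR^2$, and is at most $\sqrt8\,\varepsilon$ otherwise. The fourth follows from Theorem 5 with $N'=N$ if its hypothesis holds. Otherwise $\rho\le\max\{16\varepsilon,\sigma R/\sqrt N\}$, and the terms already treated suffice. ∎

**Remark 3.** For $L=R=\sigma=1$ and $\varepsilon\le1$, we have $\mathcal E_N=\max\{N^{-1/2},(\varepsilon^2/N)^{1/5},\varepsilon\}$. Thus $\varepsilon=N^{-3/4}$ preserves the statistical rate $N^{-1/2}$ in every geometry, and the exponent $3/4$ cannot be lowered. At $\varepsilon=N^{-1/2}$, either source of error alone permits the rate $N^{-1/2}$, but together they force $N^{-2/5}$ up to the logarithmic factor.

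## 7. Conclusion

Discounted dual averaging removes both the kernel smoothness assumption and the accumulation of proximal errors from (2). Over all strongly convex kernels, its rate is minimax optimal up to constants for exact gradients, and up to $\log^{2/5}(N+1)$ in one term for noisy gradients. We have not closed this logarithmic gap.

The lower bounds concern the worst geometry, use exponentially large dimension, and assume that $h$ is accessed only through its proximal oracle. They do not exclude faster rates for a particular well-conditioned kernel, such as the Euclidean one.

## Appendix A. Omitted Proofs for Section 5

**Proof of Theorem 3.** The range of $\tau$ gives $\beta\le\tau$ and $1/(4L)\le4\tau/\mu$. We claim that, for every $i$,

$$4La_i^2\le\kappa_{i-1}A_i\qquad\text{and}\qquad a_i/\kappa_i\le4\tau/\mu.\tag{11}$$

If $(1+\beta)^{i-1}\le2$, then $a_i\le1/(4L)$. Both inequalities follow from $a_i\le A_i$ and $\kappa_{i-1},\kappa_i\ge1$.

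Otherwise, summing geometric series gives

$$A_i\ge\frac{a_i}{2\beta},\qquad W_{i-1}=\frac{a_i}{\tau+\beta}\Big(1-\Big(\frac{1-\tau}{1+\beta}\Big)^{i-1}\Big)\ge\frac{a_i}{4\tau}.$$

Likewise $W_i\ge a_{i+1}/(4\tau)\ge a_i/(4\tau)$. Hence $\kappa_{i-1}A_i\ge\mu a_i^2/(8\tau\beta)=4La_i^2$ and $\kappa_i\ge\mu a_i/(4\tau)$, which proves (11).

By the AM–GM inequality, $A_k\ge k(1+\beta)^{(k-1)/2}/(8L)$. Substitute this into (8), together with $1+\tau k\le2k$, (5) and (11). ∎

## Appendix B. Omitted Proofs for Section 6

### B.1 Hidden Coordinates

Divide the coordinates of $\mathbb R^{sd}$ into $s$ cells of size $d$. Choose one *hidden coordinate* uniformly from each cell, independently, and let $e_1,\dots,e_s$ be the corresponding unit vectors. For $U\subseteq[s]$, put $e_U=\sum_{j\in U}e_j$. Both constructions use $x_0=0$ and

$$h(x)=-M\langle e_{[s]},x\rangle$$

for some $M>0$. It suffices to bound the error on average over the hidden coordinates.

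For a query $(g,\lambda)$, let $v_U$ be the minimizer over $\mathcal X$ of

$$\Psi_U(u)=\langle g-Me_U,u\rangle+\lambda\omega(u).$$

The true objective (4) is $\Psi=\Psi_{[s]}$. We call $v$ *admissible* if $\Psi(v)\le\min\Psi+\varepsilon$. In particular, $v_{[s]}$ is always admissible.

Consider a method making $T$ calls, padded with dummy calls if necessary. Both constructions have the following structure.

1. Each answer has a *label* from a set of size $B$. The label specifies a set $U\subseteq[s]$, and the answer is a fixed function of the query, the label and $(e_j)_{j\in U}$. Let $S_t$ be the union of the sets specified by the first $t$ labels. We call its elements *disclosed*.
2. For each $0\le t\le T$, a fixed rule *marks* at most $C$ coordinates. The rule uses only $S_t$, $(e_j)_{j\in S_t}$, and the $(t+1)$-st query, or the output if $t=T$.

**Lemma 2.** *Let $\mathcal G$ be the event that, for every $t\le T$, no hidden coordinate with index outside $S_t$ is marked at time $t$. If $d\ge8(T+1)B^TsC$, then $\Pr(\mathcal G)\ge7/8$.*

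**Proof.** Condition on the random seed of the method. Fix $t$ and a sequence of $t$ labels, which determines $S_t$. Simulate the method on the answers computed from these labels, marking nothing if the simulation is undefined.

The coordinates marked at time $t$ in this simulation depend only on $(e_j)_{j\in S_t}$. So each hidden coordinate with index outside $S_t$ is marked with probability at most $C/d$. Take a union bound over the index, the time and the label sequence. The actual run coincides with one of the simulations, which proves the claim. ∎

Below, $T,B,s,C$ do not depend on $d$, and we choose $d$ as in Lemma 2.

### B.2 Proof of Theorem 4

*The instance.* Put

$$\delta=\sqrt{\frac{LR^2\varepsilon}{8N}},\quad\Lambda=\frac{2\delta}\varepsilon\ge2,\quad s=2N,\quad r=\frac R{\sqrt{2\Lambda}},\quad M=\frac{Lr}s,\quad\theta=\frac r{s\Lambda}.$$

Then $Mr=\delta$. Let $\mathcal X=\{x\ge0:\sum_ix_i\le r\}$ and $\psi(x)=\omega(x)=\sum_i\varphi(x_i)$, where

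$$\varphi(0)=0,\qquad\varphi'(t)=t+\Lambda r\min\{t/\theta,1\}.$$

In the Euclidean norm, this kernel is 1-strongly convex and smooth with constant $1+s\Lambda^2=1+LR^2/\varepsilon$. For $t\ge0$,

$$\Lambda r(t-\theta/2)\le\varphi(t)\le\Lambda rt+t^2/2.\tag{12}$$

Hence $\omega\le(\Lambda+\frac12)r^2\le R^2$ on $\mathcal X$. Take $f(x)=\frac L2\|x\|_2^2$, which the method can evaluate itself. Then

$$x^\star=\frac rs\,e_{[s]},\qquad P(x)-P(x^\star)=\frac L2\|x-x^\star\|_2^2 .$$

*The oracle.* With $S$ the current disclosed set, the oracle returns $v_U$ for a smallest $U\supseteq S$ such that $v_U$ is admissible. Its label is $U$.

For a query $(g,\lambda)$, mark the $\lceil2r/\theta\rceil$ coordinates with the smallest values $g_i$, breaking ties by index. For the output, mark the coordinates exceeding $\theta$; there are at most $r/\theta$ of them.

*On $\mathcal G$, each call discloses at most one new index.* We may assume $S\ne[s]$. Let $u$ minimize $\Psi$. Since $\mathcal X$ lies in the non-negative orthant, for all $U$ and all $u'\in\mathcal X$,

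$$\Psi(v_U)\le\Psi_U(v_U)\le\Psi_U(u').\tag{13}$$

Suppose first that $\lambda\le2M/(\Lambda r)$. Choose $j\notin S$ minimizing $\langle g,e_j\rangle$. Form $u'$ from $u$ by moving all the mass on undisclosed hidden coordinates to $e_j$. This leaves $h$ unchanged and does not increase $\langle g,\cdot\rangle$. By (12), it increases $\omega$ by at most $r^2/2+\Lambda rs\theta/2=r^2$. Therefore

$$\Psi_{S\cup\{j\}}(u')=\Psi(u')\le\Psi(u)+\lambda r^2\le\Psi(u)+\varepsilon,$$

and $v_{S\cup\{j\}}$ is admissible by (13).

Suppose next that $\lambda>2M/(\Lambda r)$. Some marked coordinate $i$ has $u_i\le\theta/2$. Any undisclosed hidden coordinate $i'$ is unmarked, so $g_{i'}\ge g_i$. If $u_{i'}>\theta$, then

$$\partial_{i'}\Psi(u)-\partial_i\Psi(u)\ge-M+\lambda\big(\varphi'(\theta)-\varphi'(\theta/2)\big)\ge-M+\lambda\Lambda r/2>0 .$$

Moving mass from $i'$ to $i$ would then decrease $\Psi$, a contradiction. So all undisclosed hidden coordinates of $u$ are at most $\theta$, and

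$$\Psi_S(u)\le\Psi(u)+Ms\theta=\Psi(u)+\varepsilon/2 .$$

By (13), $v_S$ is admissible.

*The error.* On $\mathcal G$, at least $s/2$ indices remain undisclosed after $N$ calls. On their coordinates, $\hat x$ is at most $\theta\le r/(2s)$. The error is therefore at least $\frac L2\cdot\frac s2\cdot\frac{r^2}{4s^2}=\delta/16$. Its expectation is at least $7\delta/128\ge\frac1{60}\sqrt{LR^2\varepsilon/N}$. ∎

### B.3 Proof of Theorem 5

*Parameters.* Put $\delta=\rho/16\ge\varepsilon$ and

$$q=\frac{5\delta}{\bar\varepsilon},\quad p=\frac q{q-1},\quad r=\frac R{\sqrt q},\quad M=\frac\delta r,\quad\pi=\frac{4M^2}{4M^2+\sigma^2},$$

$$m=\lceil2+4N\pi\rceil,\quad s=mN',\quad\theta=\frac1{12sq}.$$

Then $m\le6N$, $2s\le2^\ell$, $q\ge5\ell$ and $\ell>2$. In particular, $s^{1/q}\le2$. We first check that

$$40m\delta^2\le LR^2\bar\varepsilon.\tag{14}$$

If $\rho^2=LR^2\bar\varepsilon/N$, this follows from $m\le6N$. Otherwise $\rho^5=L\sigma^2R^4\bar\varepsilon^2/N$. The inequalities $\sigma^2R^2/N\le\rho^2$ and $\bar\varepsilon\le\rho$ then give $\rho^2\le LR^2\bar\varepsilon$. Moreover,

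$$m\le3+\frac{16NM^2}{\sigma^2}=3+\frac{80N\delta^3}{\sigma^2R^2\bar\varepsilon}.$$

Thus $40m\delta^2\le(120/16^2+3200/16^5)LR^2\bar\varepsilon$, which proves (14).

*The geometry.* Use the $\ell_p$ norm, $\mathcal X=\{\|x\|_p\le r\}$ and $\psi=\omega=\frac q2\|\cdot\|_p^2$. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$ (Ball et al., 1994). Since $q(p-1)=p\ge1$, the kernel is 1-strongly convex. Also $\omega\le R^2$ on $\mathcal X$.

The next lemma lets the oracle disclose the hidden coordinates in a fixed order, whatever the step size.

**Lemma 3.** *Let $0\le J<s$ and $w=Me_{[J]}-g$. If $|\langle w,e_j\rangle|\le\theta\|w\|_q$ for all $j>J$, then $v_{[J+1]}$ is admissible for every $\lambda>0$.*

**Proof.** Put $w'=w+Me_{J+1}$, $w''=Me_{[s]}-g$ and $a=\|w'\|_q$. Then $\|w\|_q\le a+M$, and

$$a\ge\langle w',e_{J+1}\rangle\ge M-\theta(a+M).$$

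Hence $M\le(1+3\theta)a\le2a$. For $j>J+1$, it follows that

$$|\langle w',e_j\rangle|\le3\theta a,\qquad|\langle w'',e_j\rangle|\le M+3\theta a\le(1+6\theta)a.\tag{15}$$

The function $V(t)=\max_{0\le y\le r}(ty-\lambda qy^2/2)$ is non-decreasing and $r$-Lipschitz. By duality of norms, $\min\Psi_{[J+1]}=-V(a)$ and $\min\Psi=-V(\|w''\|_q)$.

The point $v=v_{[J+1]}$ attains equality in Hölder's inequality with $w'$, so $|v_i|=\|v\|_p(|w_i'|/a)^{q-1}$. By (15), $|\langle v,e_j\rangle|\le3\theta r$ for $j>J+1$. Therefore

$$\Psi(v)-\min\Psi\le r(\|w''\|_q-a)_++3\theta sMr.\tag{16}$$

We claim that $\|w''\|_q-a\le4M\ell/q$.

If $a\le4M$, then (15) gives

$$\|w''\|_q^q\le s(1+6\theta)^qa^q\le2sa^q\le2^\ell a^q .$$

Since $2^t\le1+t$ on $[0,1]$, we get $\|w''\|_q-a\le a\ell/q\le4M\ell/q$.

If $a>4M$, we may assume that $\|w''\|_q>a$. By (15), $|\langle w'',e_j\rangle|\le a/2$ for $j>J+1$. The gradient inequality for $\|\cdot\|_q$ at $w''$ yields

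$$\|w''\|_q-a\le M\sum_{j>J+1}\Big(\frac{|\langle w'',e_j\rangle|}{\|w''\|_q}\Big)^{q-1}\le Ms2^{1-q}\le M2^{\ell-q}\le\frac{M\ell}q .$$

The last step holds because $t2^{-t}$ decreases for $t\ge2$.

This proves the claim. The right side of (16) is thus at most $(4\ell+\frac14)\delta/q\le\varepsilon$. ∎

*The objective.* Divide $[s]$ into $m$ consecutive groups of size $N'$, and let $c_k$ be the sum of the $e_j$ in group $k$. Put $t_0=r/(2m)$, and define

$$f(x)=\sum_{k=1}^m\phi(\langle c_k,x\rangle),\qquad\phi(0)=0,\qquad\phi'(t)=M\min\{1,(t/t_0-1)_+\}.$$

The function $\phi$ is convex, and $\phi'$ is $M/t_0$-Lipschitz. For every $z$,

$$\sum_k\langle c_k,z\rangle^2\le\Big(\sum_j|\langle e_j,z\rangle|\Big)^2\le s^{2/q}\|z\|_p^2\le4\|z\|_p^2 .$$

So $f$ is smooth with constant $4M/t_0=40m\delta^2/(R^2\bar\varepsilon)$, which is at most $L$ by (14).

The objective separates over the groups:

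$$P(x)=\sum_{k=1}^m\big(\phi(\langle c_k,x\rangle)-M\langle c_k,x\rangle\big).\tag{17}$$

Each summand is at least $-3\delta/(4m)$, with equality when $\langle c_k,x\rangle\ge r/m$. Placing mass $r/m$ on one hidden coordinate of each group gives a point of $\mathcal X$ that minimizes all the summands at once.

*The oracles.* The proximal oracle returns $v_{[J]}$ for the least $J\ge0$ such that this point is admissible. Its label is $J$.

For a gradient query $x$, let $k(x)$ be the largest $k$ with $\langle c_k,x\rangle>t_0$. If there is none, set $k(x)=0$ and return $\nabla f(x)=0$. At every gradient call, draw a fresh $\zeta\sim\mathrm{Bernoulli}(\pi)$. When $k(x)\ge1$, return

$$\sum_{k<k(x)}\phi'(\langle c_k,x\rangle)\,c_k+\frac\zeta\pi\,\phi'(\langle c_{k(x)},x\rangle)\,c_{k(x)} .$$

This is an unbiased estimate of $\nabla f(x)$. Since $\|c_k\|_q\le2$, its variance is at most $4M^2(1-\pi)/\pi=\sigma^2$. Its label is $(\zeta,k(x))$. Given the label, the answer involves only the first $(k(x)-1+\zeta)_+$ groups, and these form the set that the label specifies.

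The disclosed set is therefore always a prefix $[J_t]$. For a proximal query, put $w=Me_{[J_t]}-g$ and mark the coordinates with $|w_i|>\theta\|w\|_q$. For a gradient query or output $x$, mark those with $|x_i|>\theta r$. Since $\|x\|_q\le\|x\|_p\le r$, at most $\theta^{-q}$ coordinates are marked in either case. So Lemma 2 applies, with $T=N+N'$.

*Progress on $\mathcal G$.* By Lemma 3, a proximal call increases $J_t$ by at most one. At a gradient query or output $x$, every group $k>\lceil J_t/N'\rceil$ is entirely undisclosed, so

$$|\langle c_k,x\rangle|\le N'\theta r\le\frac r{12m}<t_0.\tag{18}$$

Hence $k(x)\le\lceil J_t/N'\rceil$. A gradient call with $\zeta=0$ then discloses nothing new, and one with $\zeta=1$ increases $J_t$ by at most $N'$. If $Z$ is the number of gradient calls with $\zeta=1$, we obtain

$$J_T\le N'(1+Z).$$

*The error.* By Markov's inequality, $Z\le2N\pi$ with probability at least $1/2$. With probability at least $3/8$, this event and $\mathcal G$ both hold. In that case $1+Z\le m/2$, so (18) holds at $\hat x$ for at least $m/2$ groups.

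For each of these groups, the summand in (17) is at least $-\delta/(12m)$, which exceeds its minimum by $2\delta/(3m)$. The error is therefore at least $\delta/3$. Its expectation is at least $\delta/8=\rho/128$. ∎
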